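\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lr}{\mathcal{L}}
\newcommand{\LD}{\mathcal{L}^{(\mathcal{D})}}
\newcommand{\e}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Eigenlearning from One Scalar Density:\\
Short Proofs of the Conservation Law\\ and the Risk of Kernel Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two central results of the eigenlearning framework for kernel ridge regression (KRR). The conservation of learnability follows from one exchange of sums. The eigenlearning equations, which give the risk of KRR under Gaussian features, follow from the density of a single quadratic form. Their proof uses no random matrix theory, replica calculation or self-averaging hypothesis. It yields relative error $O(\sqrt{\e_0/n})$, where $n$ is the sample size and $\e_0$ is the overfitting coefficient. The constant is the same for all spectra, targets and ridge parameters, including zero ridge. We also correct a term in the original covariance formula and settle the convergence of the conservation law in infinite dimension.
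\end{abstract}

\section{Introduction}

\citet{simon} describe KRR as a competition among kernel eigenmodes for a quantity called learnability. Their main theorem is a conservation law: over any orthonormal basis of targets, learnabilities sum to at most the number of samples, with equality at zero ridge. From it they derive the eigenlearning equations, which predict the test risk and the first two moments of the learned function.

The two results differ greatly in difficulty. The original proof of the conservation law is already short, although it first rewrites KRR as a transfer matrix in a finite eigenbasis. The original derivation of the equations is heuristic even for Gaussian features. It assumes that a certain random scalar concentrates and is insensitive to the removal of a mode, and then it differentiates the resulting approximation. The rigorous treatments we know of require substantial technical machinery.

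We simplify both arguments.
\begin{enumerate}
\item[i)] We prove the conservation law directly from the fact that an interpolator reproduces its labels. In the finite setting of the original proof this takes one line, with no eigenbasis or transfer matrix.
\item[ii)] We prove the eigenlearning equations by writing down the density of the random scalar. The equation for the effective regularization appears in the logarithmic derivative of this density. Concentration and insensitivity to single modes can then be read off together.
\end{enumerate}
The second simplification is the substantial one. Its tools are Gaussian integrals, the inequalities of Jensen and H\"older, integration by parts in one variable, and the Sherman--Morrison formula.

Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:cons} and~\ref{sec:theory} state and discuss the two theorems, and Section~\ref{sec:concl} concludes. Complete proofs are in Appendices~\ref{app:cons} and~\ref{app:eig}. They use no result of \citet{simon}.

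\subsection{Related work}

The risk formula goes back to \citet{sollich}. \citet{canatar} derived it with replicas, and \citet{simon} and \citet{clark} with cavity arguments. These derivations are nonrigorous. \citet{dobriban} and \citet{hastie} proved versions of it when the dimension is proportional to $n$.

The closest rigorous result is that of \citet{jacot}, who study the same moments in the same Gaussian model. They use a finite-size analysis of complex Stieltjes transforms together with fixed-point arguments. In our notation their relative error for the risk is $C/n+P(\sqrt n\sum_i\lambda_i/\delta)$ for a polynomial $P$, which gives no information at zero ridge. Our proof needs neither tool and treats zero ridge like any other value. \citet{cheng} and \citet{misiakiewicz} prove dimension-free multiplicative estimates by much longer resolvent arguments. Their results also cover non-Gaussian features and hold with high probability, and we do not reprove those extensions. \citet{mourtada} give an elementary analysis that yields upper bounds on the risk.

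Several of our ingredients are borrowed. The removal of modes by Sherman--Morrison, the sign symmetry, and the treatment of noise as a mode of eigenvalue zero all appear in \citet{simon}. Our exchange of sums resembles the dimension argument presented by \citet{hsu}, and the total it computes is the classical degrees of freedom of a linear smoother \citep{gam}. Extracting moments from a logarithmic derivative is standard in Stein's method \citep{stein}. Our quadratic form is known in communications as the signal-to-interference-plus-noise ratio of the optimal linear receiver. Its exact law was found by \citet{gao} for complex Gaussian vectors and studied by \citet{deng} for real vectors with equal weights. We are not aware of an earlier statement of Lemma~\ref{lem:density}, which handles real vectors with arbitrary weights, or of a proof of the risk formula along these lines.

\section{Preliminaries and notation}
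\label{sec:prelim}

The training set $\D=(x_1,\dots,x_n)$ consists of $n\ge1$ random points, each with law $p$ on $\R^d$. This allows both i.i.d.\ sampling and sampling without replacement from a finite domain. The inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$ are those of $L^2(p)$. The label $y_a$ is $f(x_a)$ plus independent $\mathcal N(0,\epsilon^2)$ noise. For a positive semidefinite kernel $K$ and a ridge $\delta\ge0$, KRR predicts
\begin{equation}\label{eq:krr}
\hat f(x)=\sum_{a,b}K(x,x_b)[A^{-1}]_{ba}\,y_a,
\qquad A=[K(x_a,x_b)]_{a,b}+\delta I.
\end{equation}
As in \citet{simon}, $A$ is assumed invertible almost surely. The test risk, bias, variance and train risk are
\[
\e=\E\|f-\hat f\|^2+\epsilon^2,\quad
\mathcal B=\|f-\E\hat f\|^2+\epsilon^2,\quad
\mathcal V=\e-\mathcal B,\quad
\e_{\rm tr}=\frac1n\,\E\sum_a\big(y_a-\hat f(x_a)\big)^2.
\]
For a random variable $X$, write $\|X\|_k=(\E|X|^k)^{1/k}$. All constants in $O(\cdot)$ are absolute.

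\subsection{The kernel eigensystem}

We assume a Mercer expansion $K(x,x')=\sum_{i\ge1}\lambda_i\phi_i(x)\phi_i(x')$, where $(\phi_i)$ is an orthonormal basis, $\lambda_i\ge0$ and $\sum_i\lambda_i<\infty$. Write $f=\sum_i v_i\phi_i$ and $\hat f=\sum_i\hat v_i\phi_i$, and let $g_i=(\phi_i(x_a))_a\in\R^n$. We treat the noise as mode $0$, with $\lambda_0=0$, $v_0=\epsilon$ and $g_0\sim\mathcal N(0,I)$. Then
\begin{equation}\label{eq:model}
A=\delta I+\sum_i\lambda_ig_ig_i^\top,\qquad
y=\sum_{i\ge0}v_ig_i,\qquad
\hat v_i=\lambda_ig_i^\top A^{-1}y.
\end{equation}

\section{Learnability and its conservation law}
\label{sec:cons}

For a target $f$ of unit norm, learned from noiseless labels, set $\LD(f)=\langle f,\hat f\rangle$ and $\Lr(f)=\E\LD(f)$.

\begin{theorem}[Conservation of learnability]\label{thm:cons}
For every orthonormal basis $\F$ of $L^2(p)$,
\[
\sum_{f\in\F}\LD(f)=n-\delta\Tr A^{-1}.
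\]
Thus the total is $n$ if $\delta=0$ and less than $n$ if $\delta>0$. If $\F$ is infinite, the series converges in probability in any fixed order. Moreover, $\sum_{f\in\F}\Lr(f)=n-\E[\delta\Tr A^{-1}]$ if $\F$ is finite, or $\delta>0$, or $\F$ is the eigenbasis.
\end{theorem}

The reason is that each sample contributes its own influence on the prediction at its own location. For an interpolator this influence is exactly one.

The finite case is what the original proof establishes. One case is absent from Theorem~\ref{thm:cons}: the averaged law at zero ridge for an arbitrary infinite basis. That statement is false, as we show in Appendix~\ref{app:counter}.

\section{Theory}
\label{sec:theory}

We now adopt the Gaussian model in which \citet{simon} derive their equations: the vectors $g_i$ in \eqref{eq:model} are independent $\mathcal N(0,I)$. The risks are computed from the coefficients, so that, for example, $\e=\sum_{i\ge0}\E(v_i-\hat v_i)^2$. There may be infinitely many modes, and the target need only satisfy $\sum_iv_i^2<\infty$.

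\textbf{Sketch of proof.} Let $U=g^\top A^{-1}g$ for a fresh Gaussian vector $g$. This is the squared length of $A^{-1/2}g$, whose density is radial and can be evaluated along one axis. The density of $\log U$ turns out to have logarithmic derivative
\[
\frac12\Big(n-\delta u-\sum_i\frac{\lambda_iu}{1+\lambda_iu}-\theta(u)\Big)
\quad\text{at }U=u,\qquad 0\le\theta\le1.
\]
Apart from $\theta$, this vanishes exactly at $u=1/\kappa$, with $\kappa$ defined below. Deleting a mode changes the bracket by at most one. Integration by parts gives the mean and variance of $U$. Deleting two modes and restoring them then gives every second moment of the predictor.

\subsection{The eigenlearning equations}

Assume that $\delta>0$ or that more than $n$ eigenvalues are positive. Let $\kappa$ be the unique positive solution of
\[
n=\sum_i\frac{\lambda_i}{\lambda_i+\kappa}+\frac\delta\kappa,
\]
and define
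\[
\Lr_i=\frac{\lambda_i}{\lambda_i+\kappa},\qquad
q=n-\sum_i\Lr_i^2,\qquad
\e_0=\frac nq,\qquad
r_i=(1-\Lr_i)v_i,\qquad
B=\sum_{i\ge0}r_i^2.
\]
Note that $q=\delta/\kappa+\sum_i\Lr_i(1-\Lr_i)$, and that implicit differentiation gives $\e_0=n\,\partial\kappa/\partial\delta$. We write $X\simeq Y$ for $X=(1+O(q^{-1/2}))Y$.

\begin{theorem}[Eigenlearning equations]\label{thm:eig}
In the Gaussian model, if $q\ge100$, then
\begin{align}
&\text{(learnability)}&\Lr(\phi_i)&=\Lr_i+O\big(\Lr_i(1-\Lr_i)/q\big),\label{eq:lrn}\\
&\text{(mean)}&\E\hat v_i&=\Lr(\phi_i)\,v_i,\label{eq:mean}\\
&\text{(covariance)}&\Cov(\hat v_i,\hat v_j)&\simeq\frac{\Lr_i\Lr_j}{q}\big(B\one_{i=j}+r_ir_j\big),\label{eq:cov}\\
&\text{(bias)}&\mathcal B&\simeq B,\label{eq:bias}\\
&\text{(variance)}&\mathcal V&\simeq(\e_0-1)B+\frac1q\sum_i\Lr_i^2r_i^2,\label{eq:var}\\
&\text{(test risk)}&\e&\simeq\e_0B=\e_0\Big(\sum_{i\ge1}(1-\Lr_i)^2v_i^2+\epsilon^2\Big),\label{eq:risk}\\
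&\text{(train risk)}&\e_{\rm tr}&\simeq\frac{\delta^2}{n^2\kappa^2}\,\e_0B.\label{eq:train}
\end{align}
\end{theorem}

\subsection{Interpretation of the theorem}

\textbf{The large parameter.} Since $q=n/\e_0$, the equations are asymptotically exact whenever $\e_0=o(n)$. For power-law spectra $\e_0$ is bounded uniformly in the ridge \citep{jacot}, so the error is of order $n^{-1/2}$.

Large $n$ alone does not suffice. Take $\delta=0$, $\epsilon>0$, and $n+1$ positive eigenvalues all equal to one. Then $q<1$. The test risk is at least $\epsilon^2\E\Tr A^{-1}=n\epsilon^2\E[1/\chi_2^2]=\infty$, although the predicted risk is finite.

\textbf{The covariance.} The formulas of \citet{simon} omit the term $r_ir_j$ in \eqref{eq:cov} and the resulting last term of \eqref{eq:var}. The latter is at most $1/n$ times the predicted risk, so their risk formula is unaffected. Their formula for $\Var\hat v_i$ is recovered whenever $r_i^2\ll B$.

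In general the term is needed, and on the diagonal it agrees with \citet{jacot}. For an exact check, take $M>n$ equal positive eigenvalues, $\delta=\epsilon=0$ and $f=\phi_1$. Then $\hat v_1$ is a diagonal entry of a uniformly random projection of rank $n$. It has law $\mathrm{Beta}(\frac n2,\frac{M-n}2)$ and variance $2\Lr_1(1-\Lr_1)/(M+2)$. Equation~\eqref{eq:cov} gives $2\Lr_1(1-\Lr_1)/M$, and omitting $r_1^2$ gives half of that.

\section{Conclusions}
\label{sec:concl}

The conservation law counts one unit of learnability for each interpolated label. The eigenlearning equations describe the location and width of one scalar density. Computing that density replaces the unproved steps of the cavity derivation and gives an error bound that depends only on $n/\e_0$. The computation relies on Gaussianity, and it does not address when the features of a given kernel behave like Gaussian ones.

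\appendix

\section{Proofs: the conservation law}
\label{app:cons}

\subsection{Proof of Theorem \ref{thm:cons} for a finite basis}

Let $c_a$ be the function that KRR learns from label $1$ at $x_a$ and label $0$ at the other samples. By \eqref{eq:krr}, $\hat f=\sum_af(x_a)c_a$ and $c_a(x_a)=1-\delta[A^{-1}]_{aa}$. Hence
\begin{equation}\label{eq:swap}
\sum_{f\in\F}\langle f,\hat f\rangle
=\sum_a\sum_{f\in\F}\langle f,c_a\rangle f(x_a)
=\sum_ac_a(x_a)
=n-\delta\Tr A^{-1}.
\end{equation}
The middle step is the expansion of $c_a$ in the basis $\F$. Since $\Tr A^{-1}>0$, the claims for $\LD$ follow, and averaging gives those for $\Lr$. \qed

\textbf{Remark.} Equation~\eqref{eq:swap} only needs the $c_a$ to lie in the span of $\F$. It therefore also covers the original treatment of continuous domains, which truncates the kernel to finitely many modes.

\subsection{Extension to infinite bases}

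Let $P_m$ project onto the first $m$ elements of $\F$. The $m$th partial sum in \eqref{eq:swap} is
\[
\sum_a(P_mc_a)(x_a)=\sum_{a,b}\big(P_mK(\cdot,x_b)\big)(x_a)\,[A^{-1}]_{ba}.
\]
By the Mercer expansion, Cauchy--Schwarz and dominated convergence, for all $a,b$ (including $a=b$),
\[
\E\big|K(x_a,x_b)-\big(P_mK(\cdot,x_b)\big)(x_a)\big|
=\E\Big|\sum_i\lambda_i\phi_i(x_b)(\phi_i-P_m\phi_i)(x_a)\Big|
\le\sum_i\lambda_i\|\phi_i-P_m\phi_i\|\to0.
\]
So the partial sums converge to $\sum_ac_a(x_a)$ in probability. If $\delta>0$, the entries of $A^{-1}$ are bounded by $1/\delta$. The convergence then holds in $L^1$, and we may average. In the eigenbasis, $\LD(\phi_i)=\lambda_ig_i^\top A^{-1}g_i\ge0$, so we may average by monotone convergence. \qed

\subsection{The excluded case is false}
\label{app:counter}

Let $p$ be uniform on $(0,1]$, and take $K(x,x')=xx'$, $n=1$ and $\delta=0$. Then $\hat f(x)=xf(x_1)/x_1$, so
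\[
\Lr(f)=\langle f,x\rangle\,\ell(f),\qquad \ell(f)=\int_0^1\frac{f(x)}x\,dx.
\]
The functional $\ell$ is defined on the dense subspace of continuous functions on $[0,1]$ that vanish near $0$. It is unbounded because $1/x\notin L^2$, so its kernel is dense. Gram--Schmidt gives an orthonormal basis of $L^2(p)$ inside that kernel. For this basis $\sum_f\Lr(f)=0\ne n$.

\section{Proofs: the eigenlearning equations}
\label{app:eig}

We compute the density of one quadratic form (\ref{app:density}) and its moments (\ref{app:moments}). We then treat pairs of modes (\ref{app:pairs}) and sum over the target (\ref{app:sum}).

\subsection{The density of one quadratic form}
\label{app:density}

Define
\[
N(u)=\delta u+\sum_i\frac{\lambda_iu}{1+\lambda_iu}.
\]

\begin{lemma}\label{lem:density}
Suppose the Gaussian-model matrix $A$ is almost surely invertible. Let $g\sim\mathcal N(0,I)$ be independent of $A$, and put $U=g^\top A^{-1}g$. Then $\log U$ has a positive, locally Lipschitz density $\mu$, and for almost every $s$,
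\[
-2(\log\mu)'(s)=N(e^s)-n+\theta(e^s),\qquad 0\le\theta\le1.
\]
\end{lemma}

\begin{proof}
The vector $z=A^{-1/2}g$ has density proportional to $\E[\sqrt{\det A}\,e^{-z^\top Az/2}]$. This is radial, because the law of $A$ is invariant under rotations. Since $U=|z|^2$, polar coordinates give, with $u=e^s$,
\[
\mu(s)\propto u^{n/2}\,\E\big[\sqrt{\det A}\;e^{-uA_{11}/2}\big].
\]

Let $\psi_a=(\sqrt{\lambda_i}\,g_{ia})_i\in\ell^2$ be the features of sample $a$. The matrix $A$ is the Gram matrix of the $n$ vectors $(\sqrt\delta\,e_a,\psi_a)\in\R^n\oplus\ell^2$. Computing their volume as base times height gives
\[
\sqrt{\det A}=V\sqrt{\delta+|\Pi\psi_1|^2}.
\]
Here $V$ is the volume spanned by the last $n-1$ vectors, and $\Pi\psi$ is the component of $(0,\psi)$ orthogonal to them. The pair $(V,\Pi)$ is independent of $\psi_1$.

Since $A_{11}=\delta+|\psi_1|^2$, the weight $e^{-uA_{11}/2}$ can be absorbed into the Gaussian law of $\psi_1$. This yields
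\[
\mu(s)\propto u^{n/2}e^{-\delta u/2}\prod_i(1+\lambda_iu)^{-1/2}\cdot h(u),
\qquad
h(u)=\E\Big[V\sqrt{\delta+|\Pi\psi^{(u)}|^2}\Big],
\]
where $\psi^{(u)}$ is independent of $(V,\Pi)$ and has independent centered Gaussian coordinates of variance $\lambda_i/(1+\lambda_iu)$. We have $0<h<\infty$, because $0<\det A\le\prod_aA_{aa}$ and the $A_{aa}$ are independent and integrable.

The function $\psi\mapsto\sqrt{\delta+|\Pi\psi|^2}$ is convex. Increasing Gaussian variances amounts to adding independent centered noise, so by Jensen's inequality it cannot decrease the mean of this function. The variances of $\psi^{(u)}$ decrease with $u$, so $h$ is nonincreasing. On the other hand,
\[
\sqrt u\,h(u)=\E\Big[V\sqrt{\delta u+|\Pi\sqrt u\,\psi^{(u)}|^2}\Big]
\]
is nondecreasing, since $\delta u$ and the variances $\lambda_iu/(1+\lambda_iu)$ increase with $u$. Thus $s\mapsto\log h(e^s)$ is Lipschitz with slope in $[-\frac12,0]$. Differentiating $\log\mu$ finishes the proof.
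\end{proof}

\subsection{Concentration and mode-independence}
\label{app:moments}

From now on $q\ge100$. Dividing $\delta$ and all eigenvalues by $\kappa$ changes neither side of any equation in Theorem~\ref{thm:eig}, so we take $\kappa=1$. Put
\[
R_i=1-\Lr_i=\frac1{1+\lambda_i},\qquad
\rho_i(u)=\frac{1+\lambda_i}{1+\lambda_iu}.
\]
The factor $\rho_i(u)$ lies between $1$ and $1/u$. We have $N(1)=n$ and $q=\delta+\sum_i\Lr_iR_i$, and subtraction gives $N(u)-n=(u-1)\big(\delta+\sum_i\Lr_iR_i\rho_i(u)\big)$. Therefore
\begin{equation}\label{eq:N}
q(1-1/u)\le N(u)-n\le q(u-1).
\end{equation}

\begin{lemma}\label{lem:moments}
Let $A'$ be $A$ with at most two modes deleted, and let $0\le t\le\sqrt q$. Put $U=g^\top(A'+tI)^{-1}g$, where $g\sim\mathcal N(0,I)$ is independent of $A'$. Then
\begin{enumerate}
\item[(a)] $\|U-1\|_8+\|U^{-1}-1\|_8=O(q^{-1/2})$;
\item[(b)] $\E U=1-t/q+O(1/q)$;
\item[(c)] $\Var U=2/q+O(q^{-3/2})$ when $t=0$.
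\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $A'$ is almost surely invertible. Indeed, if $\delta=0$ and only $M$ eigenvalues are positive, then $M-n=\sum_{\lambda_i>0}R_i\ge q\ge2$.

Apply Lemma~\ref{lem:density} to $A'+tI$, and write $S(u)=-2(\log\mu)'(\log u)$. The deletion lowers $N(u)$ by at most $2$, and the extra ridge adds $tu$. By \eqref{eq:N},
\begin{equation}\label{eq:score}
q(1-1/u)-2\le S(u)-tu\le q(u-1)+1.
\end{equation}

\emph{Proof of (a).} Let $s_0=4/\sqrt q$, so that $q(1-e^{-s_0})\ge4\sqrt q-8$. Since $\sqrt q\ge10$, \eqref{eq:score} gives $S(e^s)\ge2\sqrt q$ for $s\ge s_0$ and $S(e^s)\le-2\sqrt q$ for $s\le-s_0$. So, starting from any $|s|\ge s_0$, moving outward by $w/\sqrt q$ multiplies $\mu$ by at most $e^{-w}$. Integrating over $|s|\ge s_0$ shows that $X=\sqrt q\,|\log U|$ satisfies
\[
\mathbb P(X>4+w)\le e^{-w}\qquad(w\ge0).
\]
Now $|U^{\pm1}-1|\le q^{-1/2}Xe^{X/10}$, and $\E[X^8e^{8X/10}]=O(1)$.

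\emph{Proof of (b) and (c).} By \eqref{eq:score},
\[
S(U)=q(U-1)+t+\xi,\qquad
|\xi|\le q\,|U-1|\,|U^{-1}-1|+t\,|U-1|+2,
\]
so $\|\xi\|_2=O(1)$ by (a). It also follows from (a) that $\mu(s)$, $(e^s-1)\mu(s)$ and their derivatives are integrable. The derivatives therefore integrate to zero, which says that
\[
\E S(U)=0,\qquad \E[(U-1)S(U)]=2\,\E U.
\]
The first identity gives (b). At $t=0$ the second gives
\[
q\,\E(U-1)^2=2\,\E U-\E[(U-1)\xi]=2+O(q^{-1/2}).
\]
Together with (b), this gives (c).
\end{proof}

\subsection{Second-order statistics}
\label{app:pairs}

\begin{lemma}\label{lem:pairs}
Let $Z_{ij}=g_i^\top A^{-1}g_j$. For distinct modes $i$ and $j$,
\[
\E Z_{ii}=R_i+O\Big(\frac{R_i^2}q\Big),\quad
\Var Z_{ii}\simeq\frac{2R_i^4}q,\quad
\E Z_{ij}^2\simeq\frac{R_i^2R_j^2}q,\quad
\Cov(Z_{ii},Z_{jj})=O\Big(\frac{R_i^2R_j^2}{q^{3/2}}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Deleting the two modes.} Let $A'$ be $A$ without modes $i$ and $j$. Put $H=(A')^{-1}$ and $W_{kl}=g_k^\top Hg_l$ for $k,l\in\{i,j\}$. Given $H$, the variables $W_{ii}$ and $W_{jj}$ are independent, with mean $\Tr H$ and variance $2\Tr H^2$. Hence Lemma~\ref{lem:moments}(c) reads
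\[
2\,\E\Tr H^2+\Var(\Tr H)=\Var W_{ii}=2/q+O(q^{-3/2}).
\]
For positive $x$ and $t$ we have $x^{-2}\ge(x^{-1}-(x+t)^{-1})/t$. Taking $t=\sqrt q$ and using Lemma~\ref{lem:moments}(b) twice gives
\[
\E\Tr H^2\ge\frac{\E\Tr(A')^{-1}-\E\Tr(A'+tI)^{-1}}t=1/q+O(q^{-3/2}).
\]
Since $\Var(\Tr H)\ge0$, these two displays force
\begin{equation}\label{eq:W}
\E W_{ij}^2=\E\Tr H^2=1/q+O(q^{-3/2}),\qquad
\Cov(W_{ii},W_{jj})=\Var(\Tr H)=O(q^{-3/2}).
\end{equation}
Also $2W_{ij}=g_+^\top Hg_+-g_-^\top Hg_-$, where $g_\pm=(g_i\pm g_j)/\sqrt2$ are standard Gaussian. So Lemma~\ref{lem:moments}(a) gives
\begin{equation}\label{eq:W8}
\|W_{kl}-\one_{k=l}\|_8=O(q^{-1/2})\qquad(k,l\in\{i,j\}).
\end{equation}

\emph{Restoring them.} Let $U_i=g_i^\top(A-\lambda_ig_ig_i^\top)^{-1}g_i$. The Sherman--Morrison formula, applied to mode $j$ and then to mode $i$, gives
\[
U_i=W_{ii}-\frac{\lambda_jW_{ij}^2}{1+\lambda_jW_{jj}},\qquad
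Z_{ii}=\frac{U_i}{1+\lambda_iU_i},\qquad
Z_{ij}=\frac{W_{ij}}{(1+\lambda_iU_i)(1+\lambda_jW_{jj})}.
\]
Consequently
\[
|U_i-W_{ii}|\le\frac{W_{ij}^2}{W_{jj}},\qquad
\frac{Z_{ii}-R_i}{R_i^2}=(U_i-1)\rho_i(U_i),\qquad
\frac{Z_{ij}}{R_iR_j}=W_{ij}\,\rho_i(U_i)\,\rho_j(W_{jj}).
\]
Lemma~\ref{lem:moments}(a) applies to both $U_i$ and $W_{jj}$. Since $|\rho_k(u)-1|\le|u^{-1}-1|$, each factor $\rho$ above is within $O(q^{-1/2})$ of $1$ in $L^8$. Also $\|W_{jj}^{-1}\|_8=O(1)$. H\"older's inequality, and the same argument with $i$ and $j$ exchanged, now give
\[
\frac{Z_{kl}-R_k\one_{k=l}}{R_kR_l}=W_{kl}-\one_{k=l}+\zeta_{kl},
\qquad\|\zeta_{kl}\|_2=O(1/q).
\]
By \eqref{eq:W8} and Cauchy--Schwarz, the errors $\zeta_{kl}$ change the means of the right sides by $O(1/q)$, and their second moments and covariances by $O(q^{-3/2})$. The four claims follow from Lemma~\ref{lem:moments}(b), (c) and \eqref{eq:W}.
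\end{proof}

\subsection{Proof of Theorem \ref{thm:eig}}
\label{app:sum}

Write $\hat v_i=\lambda_i\alpha_i$, where $\alpha_i=g_i^\top A^{-1}y=\sum_{k\ge0}Z_{ik}v_k$. Replacing any one $g_k$ by $-g_k$ preserves both $A$ and the joint law of the features. So a product of one or two entries of $Z$ has mean zero unless every index occurs an even number of times. In particular the terms of $\alpha_i$ are orthogonal, and by Lemma~\ref{lem:pairs} the series converges in $L^2$. Keeping the surviving terms and applying Lemma~\ref{lem:pairs}, we get, for $i\ne j$,
\begin{align*}
\E\alpha_i&=v_i\,\E Z_{ii},\\
\Var\alpha_i&=v_i^2\Var Z_{ii}+\sum_{k\ne i}v_k^2\,\E Z_{ik}^2\simeq R_i^2(B+r_i^2)/q,\\
\Cov(\alpha_i,\alpha_j)&=v_iv_j\big(\E Z_{ij}^2+\Cov(Z_{ii},Z_{jj})\big)\simeq R_iR_j\,r_ir_j/q.
\end{align*}
Since $\lambda_iR_i=\Lr_i$ and $\Lr(\phi_i)=\lambda_i\E Z_{ii}$, this proves \eqref{eq:lrn}, \eqref{eq:mean} and \eqref{eq:cov}.

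It follows that $v_i-\E\hat v_i=(1+O(1/q))\,r_i$ for every $i\ge0$. Squaring and summing gives \eqref{eq:bias}. Summing the diagonal of \eqref{eq:cov} and using $\sum_i\Lr_i^2=n-q$ gives \eqref{eq:var}. The last term of \eqref{eq:var} is at most $B/q=\e_0B/n$, and $n\ge q$. Adding the bias and the variance therefore gives \eqref{eq:risk}.

Finally, the vector of training residuals is $\delta A^{-1}y$. Adjoin a mode $*$ with $\lambda_*=v_*=0$, which changes none of the quantities above. Since $g_*$ is independent of $A$ and $y$,
\[
\E|A^{-1}y|^2=\Var\alpha_*\simeq B/q.
\]
Thus $\e_{\rm tr}\simeq\delta^2B/(nq)$, which is \eqref{eq:train} with $\kappa=1$. \qed

\end{document}
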